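# Continuity Implies Locality on Sparse Random Graphs: From Centralized Control and Nash Equilibria to GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse mean-field theory describes a large network by the distribution of its decorated neighborhoods, and searches among policies that can be computed locally, for example by a graph neural network (GNN). We ask what this restriction loses, and give a topological answer for Galton–Watson limits, which include Erdős–Rényi and random regular graphs. Consider a centralized procedure whose output is a continuous function of the edge weights, or merely a fixed point of a continuous map. It may use unlimited computation and have an arbitrarily bad modulus of continuity. We prove that whatever it guarantees about the neighborhood distribution is achieved, to any accuracy, by a policy of finite radius. Hence continuous centralized controllers cannot guarantee more than GNNs, and Brouwer's fixed-point theorem has a local version. In particular, every graphical game on these networks has local approximate Nash equilibria, without contraction, monotonicity, a potential or smoothing noise. They can be computed in linear time.

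## 1 Introduction

Mean-field methods make multi-agent problems tractable by replacing a large population with a limit object. On a sparse network this object is a random rooted graph. Schmidt & Cui (2026) take its decorated law as the state of a control problem. They relate the relevant neighborhood radius to the time horizon, use this to justify GNN policies, and leave the non-cooperative version open.

Control and games raise the same question: how much of what is possible with a view of the whole network is possible locally? A short horizon does not settle this, because decisions propagate even when states do not. An agent's best action depends on its neighbors' actions, which depend on those of their neighbors, and so on. Already in the one-step problem of choosing an independent set in a random regular graph of large degree, a central planner does nearly twice as well as any local policy (Gamarnik & Sudan, 2017; Rahman & Virág, 2017). For a general game, it is not even clear that the limit has an approximate equilibrium determined by the network and independent randomness.

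This paper gives a criterion for locality that involves neither the horizon nor the strength of the interactions. If a property of the neighborhood distribution can be guaranteed *continuously* in the network, then it can be achieved locally. Nash's existence proof supplies such a guarantee. Thus approximate equilibria are local on the very networks where social optima need not be.

### 1.1 Related Work

Centralized optimal values are not determined by the local limit. Jiang et al. (2026) recover their convergence under the finer local-global topology of Hatami et al. (2014). Overlap-gap arguments bound the performance of low-degree or Lipschitz algorithms on particular random problems (Gamarnik et al., 2020; Huang & Sellke, 2022). They assume quantitative stability and success on typical instances. We assume no quantitative stability and allow any objective, but require success along every locally convergent sequence.

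**Games on sparse graphs.** Neuman & Tuschmann (2026a) obtain local approximate equilibria under a contraction condition. Other work treats potential games (Neuman & Tuschmann, 2026b), linear-quadratic games (Lacker & Soret, 2022), and differential games with structured costs (Cirant & Redaelli, 2026). For general payoffs, measurable approximate equilibria exist under hyperfiniteness (Hellman & Levy, 2022), which supercritical random graphs do not satisfy. They can fail to exist in Bayesian games built on a free semigroup (Simon & Tomkowicz, 2018).

The preprint of Batu et al. (2021) asserts a similar failure on the Bernoulli shift of a free group, a close relative of our trees. We do not think that assertion can hold. Kakutani's theorem solves their rule on finite Schreier graphs, and local limits of these solutions obey the mass-transport identity that every solution is claimed to violate.

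**Complexity.** Finding a profile in which most players almost best-respond is PPAD-hard on worst-case bounded-degree graphs. This follows from Babichenko et al. (2016) and a recent preprint proving their PCP-for-PPAD conjecture (OpenAI, 2026). We show that the problem is easy on sparse random graphs.

**Tools.** Our proof borrows diagonalization against a forecaster (Oakes, 1985), the principle that entropy bounds dimension (Lindenstrauss & Weiss, 2000), area-theorem estimates from coding theory (Méasson et al., 2008), Markov approximation on free groups (Bowen, 2010), and the graphical construction of Harris (1972).

### 1.2 Core Contributions

We prove (i) that every continuous solver is matched by local policies (Theorem 1); (ii) that the optimal value of local policies is exactly the best value continuous centralized controllers can guarantee (Theorem 2); (iii) a local Brouwer theorem for arbitrary continuous equations coupling neighborhoods and their distribution (Theorem 3); and (iv) that approximate Nash equilibria are local and computable in linear time (Corollary 1).

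## 2 Background and Preliminaries

### 2.1 Sparse Random Graphs and Their Limits

Let $\Theta$ be a countable set of types with law $\beta$. Each type has a degree $d(\theta)\ge1$, and $\bar d=\sum_\theta\beta(\theta)d(\theta)<\infty$. Types may also encode initial states and payoffs. Put $\hat\beta(\theta)=d(\theta)\beta(\theta)/\bar d$.

The *unimodular Galton–Watson tree* $\mathbb T$ has a root $o$ of type $\theta\sim\beta$ with $d(\theta)$ children. Every other vertex independently has a type $\theta\sim\hat\beta$ and $d(\theta)-1$ children. Each vertex numbers its edges uniformly at random. This is the local limit of configuration models, random regular graphs, and Erdős–Rényi graphs with isolated agents removed.

### 2.2 Neighborhood Distributions and Local Policies

Each agent makes a decision in a compact convex set $\mathcal X$ of finite dimension. Let $\mathcal N_k$ be the space of rooted trees of depth at most $k$, with types, edge numberings and decisions, together with an isolated point $\dagger$. For two laws on $\mathcal N_k$, let $d_k$ be the infimum of all $\varepsilon$ admitting a coupling under which, with probability at least $1-\varepsilon$, the samples agree except for changes of at most $\varepsilon$ in each decision. This metrizes weak convergence.

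**Definition 1 (Local policy).** Give the vertices independent uniform seeds. A *local policy* $\pi$ computes each vertex's decision as a fixed measurable function of its typed, numbered and seeded ball of some finite radius. We write $\boldsymbol\mu_k(\pi)$ for the resulting law of the decorated $k$-neighborhood of the root of $\mathbb T$.

## 3 The Continuous Solver Framework

### 3.1 The Finite N-Agent System

Take a finite set $V$ of typed agents, and give agent $v$ numbered stubs $1,\dots,d(\theta_v)$. A *network* $G$ assigns weights $w\ge0$ to pairs of stubs, with total weight at most one at each stub. Pairs of weight one are its edges. Ordinary graphs are the networks in which every stub lies on an edge.

The $k$-neighborhood of $v$ is its $k$-ball, provided this ball is a tree and all stubs of its agents lie on edges. Otherwise it is $\dagger$. For $x\in\mathcal X^V$, let $\boldsymbol\mu_k(G,x)$ be the empirical law of the decorated neighborhoods. We write $G_n\to\mathbb T$ if $|V(G_n)|\to\infty$ and the undecorated laws converge to those of $\mathbb T$ for every $k$. In particular, fractional weights then touch a vanishing proportion of the agents.

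**Definition 2 (Continuous solver).** A *continuous solver* specifies, for each finite typed set $V$, a compact convex finite-dimensional set $\mathcal Z_V$ and a continuous map
$$(w,x,z)\longmapsto F_V(w,x,z)\in\mathcal X^V\times\mathcal Z_V .$$
Its *outputs* on $G$ are the $x\in\mathcal X^V$ such that $(x,z)=F_V(w,x,z)$ for some $z\in\mathcal Z_V$.

Every continuous function $w\mapsto x$ is a solver. Examples include exact Gibbs marginals and neural networks of arbitrary depth with global attention. No symmetry or uniformity in $V$ is required.

To build solvers we use the *sampled network* $\tilde G$, which keeps each pair as an edge independently with probability $(2w-1)_+$. The pairs with $w>1/2$ are disjoint, so $\tilde G$ is a network. Its law is continuous in $w$, and it preserves every neighborhood of $G$ other than $\dagger$.

### 3.2 The Limiting System

**Theorem 1 (Continuity Implies Locality).** *For every continuous solver there are networks $G_n\to\mathbb T$, outputs $x_n$ on $G_n$, and local policies $\pi_n$ such that, for every $k$, the laws $\boldsymbol\mu_k(G_n,x_n)$ and $\boldsymbol\mu_k(\pi_n)$ converge to the same limit.*

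The proof occupies Appendices A–D and is outlined in Section 4.3.

### 3.3 Approximation Guarantee

Let $J$ be a continuous function on $\mathcal P(\mathcal N_k)$, such as an average local reward with a continuous global penalty. The *guarantee* of a solver is the infimum of $\liminf_nJ(\boldsymbol\mu_k(G_n,x_n))$ over all $G_n\to\mathbb T$ and all outputs $x_n$.

**Theorem 2 (Optimality of Local Policies).** *No continuous solver guarantees more than $J^*=\sup_\pi J(\boldsymbol\mu_k(\pi))$. If finitely many independent fair bits may be added to each type, the supremum of the guarantees equals $J^*$.*

*Proof.* The upper bound follows from Theorem 1, also when bits are added, since seeds can supply them. Conversely, approximate a local policy by a rule that reads finitely many bits of each seed, and move these bits into the types. Let $x_v(w)$ be the expected output of this rule on $\tilde G$, with a fixed output on $\dagger$. This is continuous in $w$. Along any convergent sequence it agrees with the rule at all but a vanishing proportion of the agents. ∎

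**Remark 1.** Any controller on ordinary graphs can be interpolated continuously. Theorem 2 says that no interpolation retains a guarantee above $J^*$ once $o(|V|)$ weights may be fractional.

## 4 Equilibria on Sparse Graphs

### 4.1 A Local Fixed-Point Theorem

**Theorem 3 (Local Brouwer Theorem).** *Let $\Phi:\mathcal N_k\times\mathcal P(\mathcal N_k)\to\mathcal X$ be continuous. For every $\varepsilon>0$ there is a local policy whose law $\boldsymbol\mu=\boldsymbol\mu_k(\pi)$ satisfies*
$$\int|x_o-\Phi(\mathfrak n,\boldsymbol\mu)|\,\boldsymbol\mu(d\mathfrak n)\le\varepsilon ,$$
*where $x_o$ is the decision at the root of $\mathfrak n$.*

*Proof.* Let $\boldsymbol\mu^v$ be the law of the decorated neighborhood of $v$ in $\tilde G$, and let $\bar{\boldsymbol\mu}$ be its average over $v$. Apply Theorem 1 to the solver
$$F_V(w,x)_v=\int\Phi(\mathfrak n,\bar{\boldsymbol\mu})\,\boldsymbol\mu^v(d\mathfrak n).$$
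An output satisfies $x_v=\Phi(\mathfrak n_v,\bar{\boldsymbol\mu})$ whenever the neighborhood $\mathfrak n_v$ is not $\dagger$. Along the resulting sequence, $\bar{\boldsymbol\mu}$, $\boldsymbol\mu_k(G_n,x_n)$ and $\boldsymbol\mu_k(\pi_n)$ have a common limit. By continuity the integral in the theorem vanishes at this limit. It therefore tends to zero along $\pi_n$. ∎

Now let $\mathcal X$ be the set of mixed strategies over finitely many actions. Suppose action $i$ earns a continuous payoff $u_i(\mathfrak n,\boldsymbol\mu)\in[0,1]$. This covers graphical games, with an optional dependence on the neighborhood distribution. The *regret* of the root is $\max_iu_i-\sum_ix_o(i)u_i$.

**Corollary 1 (Local Nash Equilibria).** *For every such game and $\varepsilon>0$ there is a local policy with the following property. On any random graphs converging in probability to $\mathbb T$, with probability tending to one, all but an $\varepsilon$-fraction of the agents have regret at most $\varepsilon$. For a fixed game, type law and $\varepsilon$, the profile is computable in time $O(|V|)$.*

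*Proof.* Take $\Phi_i\propto\exp(bu_i)$. This response has regret $O(1/b)$, so Theorem 3 gives a policy with expected regret below $\varepsilon^2/2$. Approximate it by a finite table that reads finitely many seed bits and returns a default outside a finite set of balls. The decorated empirical law converges in probability, because two uniformly chosen agents have disjoint balls with high probability. Markov's inequality gives the regret bound. Each table lookup takes constant time. ∎

Independent random payoff tables with a continuous law are included by discretization.

### 4.2 Finite Horizons and GNN Usage

Consider the dynamics of Schmidt & Cui (2026) with finite state and action spaces, bounded degrees, and initial states included in the types. A *plan* maps the history of an agent's 1-hop neighborhood to actions. There are finitely many plans. Influence travels one hop per step, so over horizon $T$ an agent's expected reward is a polynomial in the mixed plans within distance $T+1$.

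Theorem 2 therefore applies to a planner who assigns individual plans after inspecting the whole network. Corollary 1 applies to agents who may change their plans knowing the whole graph, all initial states and all seeds. On tree-like balls, the resulting finite table is computed by a message-passing network with edge numberings and random features (Xu et al., 2019; Sato et al., 2021). Its depth does not depend on the population size.

### 4.3 Construction of the Policy

The proof of Theorem 1 has three steps.

First, we let an adversary choose the network. A forecaster tries to predict each edge from distant parts of the solution, and the adversary contradicts the forecast. Brouwer's theorem reconciles adversary and solver. An entropy count shows that few edges end up fractional. In the resulting law, distant information does not predict edges, so an edge can be switched by changing a bounded neighborhood.

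Second, we transfer this property to a Markov field of finite range. Local resampling preserves such a field exactly, so errors cannot be amplified.

Third, each agent samples a private virtual network, with a solution on it, from this field. Local resampling then replaces virtual edges by real ones while preserving the law of the solution.

## 5 Conclusion and Discussion

On Galton–Watson limits, local policies achieve every guarantee that can be established by a continuous construction or a Brouwer argument. This characterizes the value reached by GNN controllers and gives general sparse mean-field games approximate equilibria.

The proof uses compactness and gives no explicit bound on the radius. It uses the independence in the Galton–Watson tree and does not cover arbitrary local limits. In the dynamic setting, planners and deviators know everything at time zero but observe later play only locally. Removing these restrictions remains open here.

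## References

- Babichenko, Y., Papadimitriou, C., Rubinstein, A. Can almost everybody be almost happy? *ITCS*, 2016.
- Batu, T., Simon, R., Tomkowicz, G. A continuous paradoxical colouring rule using group action. arXiv:2106.02084, 2021.
- Bowen, L. Non-abelian free group actions: Markov processes, the Abramov–Rohlin formula and Yuzvinskii's formula. *Ergodic Theory Dynam. Systems*, 2010.
- Cirant, M., Redaelli, D. F. On the unimportance of distant players in sparse stochastic differential network games. arXiv:2604.27157, 2026.
- Gamarnik, D., Jagannath, A., Wein, A. Low-degree hardness of random optimization problems. *FOCS*, 2020.
- Gamarnik, D., Sudan, M. Limits of local algorithms over sparse random graphs. *Ann. Probab.*, 2017.
- Harris, T. Nearest-neighbor Markov interaction processes on multidimensional lattices. *Adv. Math.*, 1972.
- Hatami, H., Lovász, L., Szegedy, B. Limits of locally–globally convergent graph sequences. *GAFA*, 2014.
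- Hellman, Z., Levy, Y. Equilibria existence in Bayesian games: climbing the countable Borel equivalence relation hierarchy. *Math. Oper. Res.*, 2022.
- Huang, B., Sellke, M. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.
- Jiang, Y., Neuman, E., Tuschmann, S. Local-global convergence and optimal control on graphings. arXiv:2612.17380, 2026.
- Lacker, D., Soret, A. A case study on stochastic games on large graphs in mean field and sparse regimes. *Math. Oper. Res.*, 2022.
- Lindenstrauss, E., Weiss, B. Mean topological dimension. *Israel J. Math.*, 2000.
- Méasson, C., Montanari, A., Urbanke, R. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory*, 2008.
- Neuman, E., Tuschmann, S. Stochastic games on large sparse graphs. arXiv:2602.15557, 2026a.
- Neuman, E., Tuschmann, S. Potential games on unimodular random graphs. arXiv:2604.13836, 2026b.
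- Oakes, D. Self-calibrating priors do not exist. *JASA*, 1985.
- OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.
- Rahman, M., Virág, B. Local algorithms for independent sets are half-optimal. *Ann. Probab.*, 2017.
- Sato, R., Yamada, M., Kashima, H. Random features strengthen graph neural networks. *SDM*, 2021.
- Schmidt, T., Cui, K. Mean-field control on sparse graphs: from local limits to GNNs via neighborhood distributions. arXiv:2601.21477, 2026.
- Simon, R., Tomkowicz, G. A Bayesian game without ε-equilibria. *Israel J. Math.*, 2018.
- Xu, K., Hu, W., Leskovec, J., Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

## A Proof of Theorem 1: Setup

Fix $k$ and $\varepsilon$. We find a local policy $\pi$ and arbitrarily large networks $G$ with outputs $x$ such that $d_k(\boldsymbol\mu_k(G,x),\boldsymbol\mu_k(\pi))\le\varepsilon$. The theorem follows by taking $k=n$, $\varepsilon=1/n$ and a subsequence, since for each $k$ the laws $\boldsymbol\mu_k(\pi)$ form a tight family.

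We write $H$, $I$, $\mathrm{KL}$ and $\|\cdot\|$ for entropy, mutual information, relative entropy and total variation distance.

**The roster.** Fix a small $\gamma\in(0,1/3)$. Choose a finite list $\mathcal R$ of agents, with $n_\theta$ of type $\theta$ and $D$ stubs in total, such that
$$n_\theta d(\theta)/D\le(1+\gamma/2)\hat\beta(\theta),\qquad D\ge2\gamma^{-3}.$$
It suffices to take $n_\theta$ nearly proportional to $\beta(\theta)$ on a large finite set. Number the stubs $1,\dots,D$ and put $\Delta=(1+2\gamma)D$.

Choose a finite set $\Sigma\subset\mathcal X^{\mathcal R}$ and, by a partition of unity, a continuous rule that rounds each point randomly to a point of $\Sigma$ within distance $\gamma$ in every coordinate.

**The host.** The *host* is the Cayley tree of the free group on $M$ generators. Its vertices are *sites*, each with $2M$ directions. The ball $B_r(v)$ includes the edges between its sites, and $B_r=B_r(o)$. Unless stated otherwise, $\sum_e$ runs over the $M$ positively oriented edges leaving $o$.

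Every site $v$ carries a copy of the roster, an ordering $\kappa_v$ of its directions, and decisions $a_v\in\Sigma$. Every edge is open or closed, as recorded by $\xi_e\in\{0,1\}$. A site with at least $D$ open edges is *full*, and attaches the first $D$ of them to its stubs in order. An edge attached at both ends joins two stubs. This defines a network of agents.

For an invariant law of $(\kappa,\xi,a)$, let $\mathsf N$ be the law of the decorated $k$-neighborhood of a uniform agent at $o$. If $(\kappa,\xi,\xi',a)$ is jointly invariant, then
$$\|\mathsf N(\kappa,\xi,a)-\mathsf N(\kappa,\xi',a)\|\le C_0\sum_e\mathbb P(\xi_e\ne\xi'_e),\tag{1}$$
where $C_0$ depends only on $D$ and $k$. Indeed, a site where $\xi$ and $\xi'$ differ changes the edges of at most $4D$ agents. Agents have degree at most $D$, so mass transport gives (1).

**Parameters.** Fix a small $\alpha>0$. Constants in $O(\alpha)$ depend only on the roster and $k$. Put
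$$p=\frac{\Delta}{2\alpha M},\qquad h=\log|\Sigma|+\Delta\log\frac{3M}{\Delta}.$$
Choose $M$ so large that $p<1$ and $h/(2\alpha M)\le\alpha^4$, and that $D$ independent uniform directions are distinct with probability at least $(1+\gamma/2)/(1+\gamma)$. Then choose integers $K,L$ with
$$M/K+4\sqrt{Mh/(2\alpha L)}\le\alpha.\tag{2}$$

Each edge receives a *label* $\ell_e$. Under the prior, labels are independent, equal to $0$ with probability $1-\alpha$, and otherwise uniform on $[K]^L$. Orderings are independent and uniform. Edges of label $0$ are always closed, and the others are *eligible*. The *past* of an eligible edge consists of the eligible edges with lexicographically smaller labels.

## B An Output That Does Not Predict Its Graph

Put $\bar\xi_e=\mathbf 1\{\ell_e\ne0\}(\xi_e-p)$. Let $\mathcal G_r(e)$ be generated by all labels and orderings, by $\xi$ on the past of $e$, and by everything outside $B_r$.

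Give the edges independent uniform marks $\omega_f\in[0,1]$. Let $A_t$ and $A'_t$ be the clusters of the tail and head of $e$ in $\{f\ne e:\omega_f\le t\}$, with the data $(\kappa,a)$ on their sites and $(\ell,\xi)$ on their edges. Let $\mathcal I_e(t)$ be the relative entropy of the triple $((A_t,\xi_e),\ell_e,A'_t)$ with respect to the product of its three marginals.

**Proposition 1.** *There is an invariant law $\mu$ of $(\kappa,\ell,\xi,a)$, with $(\kappa,\ell)$ distributed as the prior, such that:*

1. *$d_k(\mathsf N(\mu),\boldsymbol\mu_k(G,x))\le\gamma+\alpha$ for arbitrarily large networks $G$ and outputs $x$;*
2. *$\lim_{r\to\infty}\sum_e\mathbb E\big|\mathbb E[\bar\xi_e\mid\mathcal G_r(e)]\big|\le2\alpha$;*
3. *$\sum_e\mathcal I_e(t)\le h/(1-t)$ for every $t<1$.*

*Proof.* Fix $\delta>0$, small in terms of $M,k,\alpha$. The number $\eta\in(0,\alpha/M)$ will be fixed in Step 3.

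**Step 1: tests.** A *fractional configuration* is $Y=(\kappa,\ell,y,x)$, with $x_v\in\mathcal X^{\mathcal R}$, $y_e\in[0,1]$, and $y_e=0$ when $\ell_e=0$. These form a compact space. Its *rounding* $Z=(\kappa,\ell,\xi,a)$ draws all $\xi_e\sim\mathrm{Bernoulli}(y_e)$ and rounds all $x_v$, independently. Let $Z^{(e)}$ be a second rounding that agrees with $Z$ on the past of $e$ and is otherwise independent given $Y$.

A *test* is a family of functions $\psi_e(Z)\in[-1,1]$ of finitely many coordinates. For a law $\rho$ of $Y$, define its gain and instability by
$$\operatorname{gain}(\rho,\psi)=\sum_e\mathbb E\big[\mathbf 1\{\ell_e\ne0\}(y_e-p)\psi_e(Z)\big],$$
$$\operatorname{ins}(\rho,\psi)=\sum_e\mathbb E\big[\mathbf 1\{\ell_e\ne0\}|\psi_e(Z)-\psi_e(Z^{(e)})|\big].$$
Both are continuous in $\rho$. So the set $\mathcal U$ of laws admitting a test with gain above $2\alpha$ and instability below $\eta$ is open.

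If $\rho\notin\mathcal U$, its rounding satisfies property 2. To see this, let $\psi_e$ be the sign of $\limsup_r\mathbb E[\bar\xi_e\mid\mathcal G_r(e)]$. Given $Y$ and the rounding on the past, this is a tail function of independent variables, hence almost surely constant. Its instability is therefore zero, and by reverse martingale convergence its gain is the limit in property 2. If that limit exceeded $2\alpha$, an $L^1$ approximation by a test would put $\rho$ in $\mathcal U$.

**Step 2: the adversary.** Form a finite host on $[N]$ from $M$ independent uniform permutations, with prior labels and orderings. It has $n=MN$ edges. With probability tending to one, all but $o(N)$ sites have tree-like balls of any fixed radius. We work on this event.

For $(y,x)$ on the finite host, let $\rho_N$ be the law of the configuration lifted to the tree from a uniform site. Let $w(y)$ give each pair of stubs its probability of being joined after rounding. This is a network on $V=[N]\times\mathcal R$, continuous in $y$.

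Let $\mathcal C\subset\mathcal U$ be compact. There are finitely many tests $\psi^j$ and continuous functions $\chi_j(\rho)\ge0$ such that:

- $\sum_j\chi_j\le1$, with equality on $\mathcal C$;
- $\psi^j$ has gain above $2\alpha$ and instability below $\eta$ wherever $\chi_j>0$.

For an eligible edge of the finite host, define the forecast
$$m_e(y,x)=\sum_j\chi_j(\rho_N)\,\mathbb E\,\psi^j_e(Z),$$
where the test is centered at the tail of $e$ and the expectation is over rounding. Given thresholds $\tau_e\in[0,\alpha/M]$, Brouwer's theorem yields a simultaneous solution of
$$(x,z)=F_V(w(y),x,z),\qquad y_e=\min\Big\{1,\Big(\frac{\tau_e-m_e}{\eta}\Big)_+\Big\}\quad(e\text{ eligible}).\tag{3}$$

If $y_e>p$ then $m_e<\tau_e$, and if $y_e<p$ then $m_e>-\eta$. In both cases $(y_e-p)m_e\le\alpha/M$. Summing over eligible edges and dividing by $N$ gives
$$\sum_j\chi_j(\rho_N)\operatorname{gain}(\rho_N,\psi^j)\le\alpha+o(1).$$
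Thus $\rho_N\notin\mathcal C$ for large $N$.

**Step 3: few edges are fractional.** We claim that $\eta$ can be chosen independently of the tests so that, for large $N$ and suitable thresholds, every solution of (3) has at most $\delta n$ fractional edges.

We need one estimate. Let $\phi:\{0,1\}^n\to[-1,1]$ be extended multilinearly. Obtain $y'$ by rounding the coordinates of $y$, independently and without bias, to adjacent multiples of $1/Q$. Then
$$\mathbb E|\phi(y')-\phi(y)|\le Q^{-1/2}.\tag{4}$$
Indeed, $\operatorname{Var}y'_i\le y_i(1-y_i)/Q$. Expanding $\phi$ in monomials centered at $y$ gives $\operatorname{Var}\phi(y')\le\operatorname{Var}\phi(\xi)/Q\le1/Q$. Take $Q=\lceil\eta^{-2}\rceil$.

Fix a label, and suppose at most $\delta'n$ edges in its past are fractional. We approximate the vector $m$ of forecasts for this label in three stages.

- Fix the rounding of everything outside the past. By the instability bound and Jensen's inequality, some choice changes $m$ by at most $(\eta+o(1))N$ in $\ell^1$.
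- Round $y$ on the past to multiples of $1/Q$. By (4), some choice costs at most $\eta n$.
- Replace the weights $\chi_j(\rho_N)$ by a point of a fixed finite $\eta$-net in $\ell^1$. This costs at most $\eta n$.

Hence $m$ is within $4\eta n$ of a vector $m'$ in a list of size $O(1)\,3^n|\Sigma|^NQ^{\delta'n}$. This list does not depend on the thresholds.

A fractional edge satisfies $|m_e-\tau_e|\le\eta$. If more than $6\delta'n$ edges of this label are fractional, Markov's inequality shows that at least $3\delta'n$ satisfy $|m'_e-\tau_e|\le3\eta/\delta'$. For independent uniform thresholds, the probability that this occurs for some $m'$ in the list is at most
$$O(1)\,6^n|\Sigma|^N\Big[2\eta\Big(\frac{6M}{\alpha\delta'}\Big)^3\Big]^{\delta'n}.$$
Choose $\eta$ so that this tends to zero for each $\delta'=7^{-i}\delta$ with $1\le i\le K^L$. Some thresholds then avoid all these events. Induction over the labels, with the bound multiplied by $7$ at each label, proves the claim.

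**Step 4: the limit.** For each finite host, select such a solution and round it. Let $\mathcal C$ run through the sets $\{\rho:\operatorname{dist}(\rho,\mathcal U^c)\ge1/i\}$, with $i\to\infty$ sufficiently slowly. Along a subsequence, the pair of empirical laws of $Y$ and $Z$ converges in distribution. Take $(\rho,\mu)$ in the support of its limit.

Then $\rho\notin\mathcal U$ and $\mu$ is invariant. By the law of large numbers, $\mu$ is the rounding of $\rho$ and has the prior marginal. Step 1 gives property 2.

Choose events $\mathcal E_N$ of probability at least $1/N$ on which Steps 2–3 apply and the empirical law of $Z$ tends uniformly to $\mu$. At a site with no fractional edge within distance $k+2$, rounding leaves the agents' neighborhoods unchanged and moves decisions by at most $\gamma$. For small $\delta$, this gives property 1.

**Step 5: information.** Property 2 implies $\sum_e\mu(\xi_e=1)\le\Delta/2+2\alpha\le\Delta$. Conditionally on $\mathcal E_N$, we therefore have $H(\xi,a)\le(h+o(1))N$. So, given $(\kappa,\xi,a)$, the heads and labels of all edges have expected relative entropy at most $(h+o(1))N$ with respect to their prior. The conditioning on $\mathcal E_N$ contributes at most $\log N$.

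Reveal heads and labels in increasing order of the marks, and apply the chain rule. For an edge revealed at time $t$, the reference law is a prior label together with a uniform unused head. The depth-$R$ part of $A_t$ is already known. The depth-$R$ part of $A'_t$ is a known function of the head. The view from a uniform unused head has a law converging in probability to that of the depth-$R$ part of $A'_t$, because the marks are independent of the configuration.

Data processing, convexity, lower semicontinuity and Fatou's lemma, followed by $R\to\infty$, give $\int_0^1\sum_e\mathcal I_e(t)\,dt\le h$. Since $\mathcal I_e$ is nondecreasing, property 3 follows. ∎

## C Reduction to a Markov Field

### C.1 Cutting and Regluing

Property 2 does not allow conditioning on other edges with the same label. We remove this restriction by shortening the labels.

Let $\ell^j_e$ be the first $j$ digits of $\ell_e$, with label $0$ kept as a separate value. By property 3 and the chain rule, some $j\in[L]$ satisfies
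$$\sum_eI\big(\ell^j_e\,;\,A_{1-\alpha},A'_{1-\alpha},\xi_e\ \big|\ \ell^{j-1}_e\big)\le\frac h{\alpha L}.\tag{5}$$
Retain only $\lambda_e=\ell_e^j$, and put $\Lambda=[K]^j$.

To *reglue* along a set of cut edges, keep that set and fill its clusters independently. Each cluster is filled according to the original conditional law given that it is a cluster. This preserves invariance and the law of the root cluster.

Obtain $\nu$ from $\mu$ by regluing along the edges of label $0$. Obtain $\nu_t$ from $\nu$ by regluing along $\{f:\omega_f>t\}$. These last edges are closed and receive the label $\star$. In both laws, the two sides of an edge are independent given that its label is $0$.

For $b\in\Lambda$, let $U_{e,b}$ consist of the coordinate $\xi_e$, all $a_v$ in $B_r$, and all $\xi_f$ in $B_r$ with $\lambda_f\in\Lambda$ and $\lambda_f>b$.

**Lemma 1.** *There is $r\ge1$ such that, for every $t\le1-\alpha$, the law $\nu_t$ satisfies*
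$$\frac1M\sum_e\mathbb E\big\|\operatorname{Law}(\lambda_e\mid\text{all but }\lambda_e,\xi_e)-\operatorname{Law}(\lambda_e)\big\|\le\alpha^2,\tag{6}$$
$$\sum_e\sum_{b\in\Lambda}\mathbb E\Big[\mathbf 1\{\lambda_e=b\}\,\big|\mathbb P(\xi_e=1\mid\text{all but }U_{e,b})-p\big|\Big]\le4\alpha.\tag{7}$$

*Proof.* Both conditional laws depend only on the two clusters reached from the ends of $e$ through other edges with labels in $\Lambda$, including the labels on their boundaries. Under $\mu$ these clusters are functions of $A_t$ and $A'_t$.

Given $\lambda_e\in\Lambda$, they have the same joint law as under $\mu$. Given $\lambda_e=0$, they have the product of their conditional marginals. Given $\lambda_e=\star$, they have the product of their unconditional marginals. Their mutual information with $\lambda_e$ is therefore at most $\mathcal I_e(t)$. By Pinsker's inequality, the left side of (6) is at most $\sqrt{h/(2\alpha M)}\le\alpha^2$.

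For (7), let $\phi_b$ be the sign of the difference inside the absolute value. It is a function of the two clusters off $U_{e,b}$. The left side is at most
$$\sum_e\sum_b\mathbb E_\mu[\mathbf 1\{\lambda_e=b\}(\xi_e-p)\phi_b].$$
Labels with last digit $K$ contribute at most $M/K$. For the others, let $b^+$ be $b$ with its last digit increased by one. By (5) and Pinsker's inequality, replacing each $\mathbf 1\{\lambda_e=b\}$ by $\mathbf 1\{\lambda_e=b^+\}$ costs at most $4\sqrt{Mh/(2\alpha L)}$.

When $\lambda_e=b^+$, every eligible edge with $\lambda_f\le b$ lies in the past of $e$. Hence $\sum_b\mathbf 1\{\lambda_e=b^+\}\phi_b$ is bounded by one and is measurable with respect to $\mathcal G_r(e)$ and the independent marks. By property 2, the remaining sum is at most $3\alpha$ for large $r$. Now use (2). ∎

### C.2 An Information Lemma

**Lemma 2.** *Let $(\mathcal A_t)$ and $(\mathcal A'_t)$ be filtrations of a standard probability space, indexed by a compact interval, whose terminal σ-fields have finite mutual information. Divide the interval at equally spaced points $s_0<\dots<s_m$, and put*
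$$\Box_i=I(\mathcal A_{s_{i+1}};\mathcal A'_{s_{i+1}}\mid\mathcal A_{s_i},\mathcal A'_{s_i}).$$
*For every $\zeta>0$, the proportion of indices with $\Box_i>\zeta/m$ tends to zero as $m\to\infty$.*

*Proof.* Let $P$ be the joint law of the two sides and $P^0$ the product of its marginals. Fix $\zeta'>0$. Finite partitions capture nearly all the mutual information. Take their joint density and mix it with the constant $1$. This gives a law $P'=gP^0$ with $\mathrm{KL}(P\|P')\le\zeta'$, where $g=\langle\varphi,\varphi'\rangle$ is bounded away from zero and $\varphi,\varphi'$ are bounded vectors depending on one side each.

Let $\varphi_i,\varphi'_i$ be their conditional expectations at time $s_i$, and put $g_{i,j}=\langle\varphi_i,\varphi'_j\rangle$. Write $P_i,P'_i,P^0_i$ for the conditional laws of the joint step from $s_i$ to $s_{i+1}$. The chain rule gives $\sum_i\mathbb E_P\mathrm{KL}(P_i\|P'_i)\le\zeta'$.

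The law $P''_i=(g_{i+1,i}\,g_{i,i+1}/g_{i,i}^2)P^0_i$ is a product law. By the variational formula for relative entropy,
$$\Box_i\le\mathbb E_P\mathrm{KL}(P_i\|P''_i)\le2\,\mathbb E_P\mathrm{KL}(P_i\|P'_i)+\mathbb E_P\chi^2(P'_i\|P''_i).$$
Bilinearity gives
$$|g_{i+1,i+1}g_{i,i}-g_{i+1,i}g_{i,i+1}|\le C|\varphi_{i+1}-\varphi_i|\,|\varphi'_{i+1}-\varphi'_i|.$$
Thus $\chi^2(P'_i\|P''_i)\le Cv_iv'_i$, where $v_i,v'_i$ are the conditional variances of the two martingale increments in their own filtrations.

The sums $\sum_i\mathbb Ev_i$ and $\sum_i\mathbb Ev'_i$ are bounded. Discard the $O(m^{2/3})$ indices where either expectation exceeds $m^{-2/3}$, and let $S=\sum v_iv'_i$ over the rest. Then $\mathbb E_{P^0}S\to0$. Since $P\ll P^0$, also $S\to0$ in $P$-probability.

Moreover $S\le C\sum_iv_i$. This is a multiple of the predictable variation of a bounded martingale, so its second moment is bounded uniformly in $m$. Hence $\mathbb E_PS\to0$, and the retained $\Box_i$ sum to at most $2\zeta'+o(1)$. The proportion in the lemma is at most $2\zeta'/\zeta+o(1)$. Let $\zeta'\to0$. ∎

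### C.3 Markov Approximation

**Proposition 2.** *There are $t\in[1-2\alpha,1-\alpha]$ and an invariant Markov field $\nu'$ of finite range such that:*

1. *$\nu'$ agrees with $\nu_t$ on $B_{k+2}$;*
2. *the two sides of an edge are independent given that its label is $0$;*
3. *(6) and (7) hold under $\nu'$ with right sides $2\alpha^2$ and $5\alpha$.*

*Proof.* We identify sets of sites and edges with the variables they carry. For a directed edge $e=(e^-,e^+)$, put
$$W_e=B_R(e^-),\qquad\mathrm{New}(e)=B_R(e^+)\setminus W_e.$$
Let $\mathrm{Back}(e)$ consist of $e$ and everything on its tail side.

For $R\ge k+r+2$, define $\nu'$ by sampling $B_R$ from $\nu_t$ and then, moving outward, sampling each $\mathrm{New}(e)$ from its $\nu_t$-conditional law given $W_e$. The $R$-balls form a tree-indexed Markov chain whose law does not depend on the starting site. So $\nu'$ is invariant, has finite range, and satisfies property 1.

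For property 2, start the construction at the edge in question. Any later window meeting both sides contains that edge. If its label is $0$, the new variables are therefore drawn using their own side only.

Put $R'=R+r+1$. We show that for every $\zeta>0$, suitable $t$ and $R$ give
$$\mathrm{KL}\big(\nu_t|_{B_{R'}}\,\big\|\,\nu'|_{B_{R'}}\big)\le\zeta,\qquad I_{\nu'}\big(B_r;B_{R'}^c\mid B_{R'}\setminus B_r\big)\le\zeta.\tag{8}$$

This implies property 3. Each of (6) and (7) is a finite sum of terms $\mathbb E|\mathbb E[X\mid X',B_r^c]|$, where $X,X'$ are functions of $B_r$. By the second bound in (8), the chain rule and Pinsker's inequality, the conditioning outside $B_{R'}$ can be dropped at cost $O(\sqrt\zeta)$. The first bound lets us replace $\nu'$ by $\nu_t$ at the same cost. Restoring the conditioning can only increase the term.

*Notation for (8).* Work under $\nu$ with independent marks. For a directed edge $e$, let $\mathcal A_t$ be generated by the data on $e$, the marks on its tail side, and the data on the $t$-cluster of $e^-$ on that side. Define $\mathcal A'_t$ likewise on the head side, without $e$. A second subscript $R$ denotes restriction to $B_R(e^-)$.

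Beyond an edge of label $0$, the configuration is independent of the near side. Proposition 1 and the finiteness of the edge alphabet therefore give $I(\mathcal A_t;\mathcal A'_t)<\infty$ for $t<1$.

*The first bound.* By the chain rule, the relative entropy in (8) is a sum over the outward edges $e$ of $B_{r+1}$. Each term is at most
$$I_{\nu_t}\big(\mathrm{New}(e);\mathrm{Back}(e)\mid W_e\setminus\mathrm{Back}(e)\big)\le I(\mathcal A_t;\mathcal A'_{t,R+1})-I(\mathcal A_t;\mathcal A'_{t,R}).$$
As $R\to\infty$ this tends to zero, boundedly for $t\le1-\alpha$.

*The second bound.* For $f$ strictly preceding $e$ on a directed path, put
$$\iota(f,e)=I_{\nu_t}\big(W_e\cap\mathrm{Back}(f);\mathrm{New}(e)\mid W_e\setminus\mathrm{Back}(f)\big).$$
Expand the mutual information in (8) over the remaining outward edges $e$, in breadth-first order. Each is preceded by a unique edge $f$ leaving $B_r$. By the Markov property, its term is at most
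$$H(\mathrm{New}(e)\mid W_e\setminus\mathrm{Back}(f))-H(\mathrm{New}(e)\mid W_e)=\iota(f,e).$$
By invariance, the total is at most a constant depending on $r$ and $M$, times the sum of $\sum_f\iota(f,e)$ over the $2M$ edges $e$ leaving $o$.

Fix such an $e$. For any σ-field $\mathcal H$ on the head side, Russo's formula gives
$$\partial_tI(\mathcal A_{t,R};\mathcal H)=\sum_f\mathbb E\,I_\nu(C^{+f};\mathcal H\mid C^{-f}).$$
Here $C^{+f}$ and $C^{-f}$ are the tail cluster in $W_e$, together with $e$, when $f$ is retained and cut respectively. In particular, this derivative increases with $\mathcal H$.

Under $\nu_t$, the $t$-clusters are independent given the cuts. So only the cluster containing both $e$ and $f$ contributes to $\iota(f,e)$, and
$$\iota(f,e)=t^2\,\mathbb E\,I_\nu\big(C^{+f};\mathcal A'_{t,R+1}\mid\mathcal A'_{t,R},C^{-f}\big).$$
For $t\in[s,s']$, it follows that
$$\sum_f\iota(f,e)\le\partial_tI(\mathcal A_{t,R};\mathcal A'_{s',R+1})-\partial_tI(\mathcal A_{t,R};\mathcal A'_{s,R}).$$
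Integrating and letting $R\to\infty$ gives
$$\limsup_R\int_s^{s'}\sum_f\iota(f,e)\,dt\le I(\mathcal A_{s'};\mathcal A'_{s'}\mid\mathcal A_s,\mathcal A'_s).$$

By Lemma 2, some $[s,s']\subset[1-2\alpha,1-\alpha]$ makes the right side an arbitrarily small multiple of $s'-s$, for all $2M$ edges at once. For large $R$, the sum of the two quantities in (8) then has average at most $\zeta$ over this interval. Some $t$ therefore satisfies both bounds. ∎

## D Completion of the Proof

### D.1 Replacing the Virtual Graph

Start from a configuration of law $\nu'$, and call its labels $\lambda^0$. Independently give each edge a target label $\lambda^*_e$, with the marginal law of $\lambda^0_e$, and a coin $c_e\sim\mathrm{Bernoulli}(p)$. Perform the following sweeps, each in an order given by independent uniform times.

1. At each edge, resample $(\lambda_e,\xi_e)$ from its conditional law given the rest. Couple the new label maximally with $\lambda_e^*$.
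2. For each $b\in\Lambda$ in increasing order, sweep the edges of label $b$. At such an edge, resample the translate of $U_{e,b}$ from its conditional law given the rest. Couple the new $\xi_e$ maximally with $c_e$.

Every update has bounded range. A given chain of $m$ updates in one sweep is time-ordered with probability $1/m!$, so each final value depends on an almost surely finite region. Each target and coin is used at most once. Thus every update preserves $\nu'$, and so do the sweeps, as limits of finite sweeps. Write $(\xi^1,a^1)$ for the final edges and decisions.

Define the *target edges* by
$$\xi_e^*=\mathbf 1\{\lambda_e^0=0,\ \lambda^*_e\in\Lambda,\ c_e=1\}.$$
After its own update in the second stage, $\xi_e$ never changes. A discrepancy $\xi^1_e\ne\xi^*_e$ therefore requires one of three events:

- the second coupling fails;
- the first coupling fails and $c_e=1$;
- $\lambda^0_e\ne0$, $\lambda_e^*\in\Lambda$ and $c_e=1$.

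By Proposition 2,
$$\sum_e\mathbb P(\xi^1_e\ne\xi_e^*)\le5\alpha+2\alpha^2Mp+3\alpha^2Mp=O(\alpha).$$

The law $\mathsf N(\nu')=\mathsf N(\nu_t)$ is obtained from $\mu$ by closing each edge independently with probability $1-t\le2\alpha$. Two applications of (1) now give
$$\|\mathsf N(\kappa,\xi^*,a^1)-\mathsf N(\mu)\|=O(\alpha).\tag{9}$$

### D.2 Running the Construction on the Given Tree

Let $\mathcal W$ consist of the initial configuration and all randomness used in the sweeps. It has two properties.

- At a site, the $2M$ target indicators are independent and identically distributed, and independent of the uniform ordering. Their sum has mean $\Delta^*=t^2(1-\alpha)\Delta$, which lies in $[(1+\gamma)D,(1+2\gamma)D]$ for small $\alpha$.
- Given that $e$ is a target edge, the randomness attached to $e$ and the two sides of $\mathcal W$ are independent.

From now on, "full" and "attached" refer to $\xi^*$. By Chebyshev's inequality, a site is full with probability at least $1-\gamma$. A target edge is attached at a specified end with probability
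$$q=D\,\mathbb P(o\text{ is full})/\Delta^*\in[1-3\gamma,\,1/(1+\gamma)].$$

Explore the component of a uniform agent at a full site. Each unexplored stub independently leads to an unattached end with probability $1-q$, and to each of the $D$ roster stubs with probability $q/D$. The other directions of a newly reached agent are uniform, subject to all its directions being distinct.

We reproduce this exploration on $\mathbb T$. Give each edge an independent uniform direction at one end and the inverse direction at the other. Reject each vertex whose directions are not distinct. Thin the others independently, so that a vertex of type $\theta$ is *accepted* with total probability
$$g(\theta)=\frac{q\,n_\theta d(\theta)}{D\,\hat\beta(\theta)}\le\frac{1+\gamma/2}{1+\gamma}.$$
The choice of $M$ makes this possible. Each accepted vertex picks a uniform roster agent of its type. An accepted root is then a uniform roster agent, and a child is entered through each roster stub with probability $q/D$. The two explorations have the same law.

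Now fill in $\mathcal W$ using the seeds.

- Each accepted vertex samples the data at a host site and in all branches other than its own directions. It conditions on the site being full and on its agent's stubs being attached in those directions.
- Each incident edge samples its own randomness, conditioned on being a target edge.
- Toward a rejected neighbor, the accepted vertex samples the entire branch, conditioned on the edge being a target edge that is unattached at the far end.

Glue these pieces along the real edges. By the second property of $\mathcal W$, the result seen from an accepted root has the law of $\mathcal W$ conditioned on $o$ being full.

Every accepted vertex runs the sweeps on this shared configuration and outputs its agent's coordinate of $a^1$. Rejected vertices output a fixed decision. Each output depends on an almost surely finite ball of $\mathbb T$. Truncating at a large radius gives a local policy $\pi$ and changes the neighborhood law by at most $\gamma$.

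If all vertices within distance $k+1$ of the root are accepted, its decorated neighborhood before truncation is that of its agent in the host. Since $\sum_\theta\hat\beta(\theta)(1-g(\theta))=1-q\le3\gamma$ and the ball is almost surely finite, this event has probability $1-o_\gamma(1)$. Together with (9) and Proposition 1, we obtain
$$d_k\big(\boldsymbol\mu_k(G,x),\boldsymbol\mu_k(\pi)\big)\le o_\gamma(1)+O(\alpha)$$
for arbitrarily large $G$. Choosing first $\gamma$ and then $\alpha$ small enough proves Theorem 1. ∎
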